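# Optimal Low-rank plus Sparse Approximation from Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many matrix-vector products are needed to approximate an $n\times n$ matrix by the sum of a rank-$r$ matrix and a matrix with $s$ nonzeros per row and column, in unknown positions. For every constant approximation factor and $s\le n^{0.99}$, the answer is $\Theta(r+s\log n)$. The upper bound uses non-adaptive products and assumes nothing about the matrix, but its decoder is not efficient. The lower bound holds for adaptive algorithms. Under the usual incoherence condition of robust PCA, we attain the same number of products in polynomial time. That algorithm alternates a low-rank projection with hard thresholding inside a single sketch, recovers both summands, and does not depend on the condition number.

## 1 Introduction

Suppose a matrix $A\in\mathbb R^{n\times n}$ is accessible only through products $x\mapsto Ax$ and $y\mapsto A^\top y$. Let $\mathcal S_s$ be the set of matrices with at most $s$ nonzeros in each row and each column, and let $\mathcal F_{r,s}=\{L+S:\operatorname{rank}L\le r,\ S\in\mathcal S_s\}$. The Low-rank plus Sparse Approximation (LSA) problem with factor $\gamma>1$ is:

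$$\text{LSA:}\qquad\text{find } B\in\mathcal F_{r,s}\ \text{ with }\ \|A-B\|_F\le\gamma\inf_{B'\in\mathcal F_{r,s}}\|A-B'\|_F .\tag{1}$$

The set $\mathcal F_{r,s}$ need not be closed (cf. [TTV19]). If the infimum is zero and is not attained, we ask for arbitrarily small error.

Hessians and solution operators of differential equations are typically available only through products. The family $\mathcal F_{r,s}$ is a natural model for operators that combine a few global modes with local interactions, and it contains diagonal plus low-rank and banded plus low-rank matrices.

LSA is an instance of the general problem posed in [AAC+25, Problem 1], and the two summands have been studied separately. Rank-$r$ approximation with factor $1+\epsilon$ takes $\tilde O(r/\epsilon^{1/3})$ products [BCW22]. Approximation with a *known* sparsity pattern takes $\Theta(s/\epsilon)$ products [ACK+26]; see also [HT23, MR26]. These methods cannot be run one after the other, because either summand may be arbitrarily larger than the optimal error. For the sum and an arbitrary input, the best bound we know of comes from the covering theorem of [AAC+25]. It is $\tilde O(\sqrt{n(r+s)})$, and it requires bounded summands and an additive error. This leaves the following question.

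*Is the number of products needed for a low-rank plus sparse approximation just the sum of the numbers needed for its two parts?*

We show that it is, up to a constant factor.

Our starting point is the robust matrix completion method of Cherapanamjeri, Gupta and Jain [CGJ16], which builds on [NNS+14]. They show that alternating a low-rank projection with hard thresholding still contracts when the residual is replaced by a cheap, unbiased random surrogate. The singular vectors stay spread out under the combined sparse and random error, so they cannot absorb the sparse part.

We replace their sampled entries by the surrogate $XGG^\top$, where $G$ is a thin Gaussian matrix. Their moment calculation needs independent entries, which this surrogate lacks. We therefore impose spread as a constraint on the projection, and prove a mixed sparse and random bound that holds for all sparse errors at once (Lemma 1).

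The closest results on sums differ from ours as follows. a) [WSB11, WGMM13, TV23] recover low-rank plus sparse matrices from general linear measurements, such as inner products with dense random matrices. Products do not supply those. Fewer than $n$ products always annihilate some rank-one matrix, so they have no restricted isometry property on $\mathcal F_{r,s}$. b) Our sketch $LG+SG$ has the "low-rank plus compressed sparse" form of [MMG13], which gives incoherence and isometry conditions for exact recovery by a convex program. We obtain the optimal sketch size, for arbitrary supports and with noise. c) [FDHS25] proposes a convex sketching method for the diagonal plus low-rank case.

The contributions are the following.

**(a) Efficient recovery.** If the low-rank part is $\mu$-incoherent and $s/n\le c/(\mu^2r)$, then $O(r+s\log n)$ non-adaptive products suffice to recover both parts stably in polynomial time. The number of products does not depend on the target accuracy.

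**(b) Arbitrary matrices.** For every $A$, a set of $O((r+s\log n)/\epsilon^5)$ non-adaptive products determines $\|A-L-S\|_F^2$ within a factor $1\pm\epsilon$, for all candidates $(L,S)$ simultaneously.

**(c) Lower bound.** Every adaptive constant-factor algorithm needs $\Omega(r+s\log(n/s))$ products. For a single sparse vector, adaptivity reduces the logarithm to a double logarithm [IPW11]. For matrices it does not.

**Notations.** We write $\operatorname{head}_j(X)=\sum_{i\le j}\sigma_i(X)^2$ and $\operatorname{tail}_j(X)=\sum_{i>j}\sigma_i(X)^2$. The orthogonal projector onto a subspace $W$ is $P_W$. The matrix $X_\Omega$ agrees with $X$ on $\Omega$ and vanishes elsewhere. The set $\mathcal R_s\supseteq\mathcal S_s$ consists of the matrices with at most $s$ nonzeros per row. Throughout, $G\in\mathbb R^{n\times k}$ has independent $N(0,1/k)$ entries, with $k\le n^4$. We assume that $1\le r,s\le n$ and that $n$ exceeds an absolute constant. The letters $C,c$ denote positive absolute constants that may change between occurrences. Running times count real arithmetic operations and SVDs.

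**Paper Organization.** Section 2 describes the algorithms. Section 3 states the results and outlines the arguments. Section 4 contains the full proofs.

## 2 Algorithm

Both algorithms use the standard two-sided low-rank sketch [CW09, TYUC17]. Draw standard Gaussian matrices $\Phi\in\mathbb R^{n\times4j}$ and $\Psi\in\mathbb R^{n\times8j}$, independently of $G$. From $X\Phi$, form a matrix $Q$ with $4j$ orthonormal columns whose range contains that of $X\Phi$, and set
$$\mathrm{LowRank}_j(X)=Q(\Psi^\top Q)^\dagger\Psi^\top X .$$
If $4j>n$, read $X$ with $n$ products and return it. For any known $S$, the $12j$ products $A\Phi$ and $A^\top\Psi$ determine $\mathrm{LowRank}_j(A-S)$.

The first algorithm maintains a sparse iterate $S^{(t)}$. It projects the low-rank part out of the sketched residual, takes a gradient step in $S$, and thresholds as in [BD09]. An unconstrained projection could remove large sparse errors together with the low-rank part. We prevent this by optimizing over
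$$\mathcal P=\{P:\ 0\preceq P\preceq I,\ \operatorname{tr}P\le r,\ P_{ii}\le\theta\ \text{ for all } i\},\qquad\theta=\mu^2r/n .$$
This is the Fantope relaxation of rank-$r$ projectors (see [VCLR13]) with a cap on the diagonal.

The operator $\mathcal{HT}_s(Z)$ returns a matrix of $\mathcal S_s$ nearest to $Z$ in Frobenius norm. It keeps the entries on a maximum-weight bipartite subgraph of degree at most $s$, with weights $Z_{ij}^2$, and is computed by minimum-cost flow.

> **Algorithm 1: PT-MV$(r,s,\mu,T)$**
>
> 1. Set $k=\lceil C(r+s\log n)\rceil$. Query $AG$ and the products for $\mathrm{LowRank}_r$.
> 2. Set $S^{(0)}=0$ and $\xi=2^{-T}\|AG\|_F$.
> 3. For $t=0,\dots,T-1$:
>    - Set $Y=AG-S^{(t)}G$.
>    - Find $P\in\mathcal P$ maximizing $\langle P,YY^\top\rangle$ up to additive error $\xi^2$.
>    - Set $S^{(t+1)}=\mathcal{HT}_s\big(S^{(t)}+(I-P)YG^\top\big)$.
> 4. Return $\hat S=S^{(T)}$ and a best rank-$r$ approximation $\hat L$ of $\mathrm{LowRank}_r(A-\hat S)$.

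The set $\mathcal P$ contains the ball of symmetric matrices of radius $1/(2n)$ around $I/(2n)$. When $\|G\|_2\le n$, every iterate has $\|Y\|_F\le n^{O(T)}\xi$. The ellipsoid method therefore solves each semidefinite program in time $\mathrm{poly}(n,T)$.

Without incoherence the two parts are not identifiable, and we aim only at their sum. The second algorithm performs one round of the alternation, with an exhaustive sparse step. It then estimates the head and the tail of each candidate's error separately, a split familiar from trace estimation [MMMW21].

> **Algorithm 2: Split-MV$(r,s,\epsilon)$**
>
> 1. Set $\eta=c\epsilon$, $\rho=\lceil r/\eta\rceil+2r$, $j=\lceil\rho/\eta^2\rceil$ and $k=\lceil C(r+s\log n)/\eta^5\rceil$. If $k\ge n$, read $A$ and return the exact squared error function.
> 2. Query $AG$ and the products for $\mathrm{LowRank}_j$.
> 3. Let $f(S)=\operatorname{tail}_\rho(AG-SG)$ and $f_*=\inf_{S\in\mathcal R_s}f(S)$.
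> 4. If $f_*>0$, choose $S_0\in\mathcal R_s$ with $f(S_0)\le2f_*$, and set $\hat A=S_0+\mathrm{LowRank}_j(A-S_0)$.
> 5. If $f_*=0$, choose $S_m\in\mathcal R_s$ with $f(S_m)\le4^{-m}$, and set $\hat A=\lim_m\big(S_m+\mathrm{LowRank}_j(A-S_m)\big)$. Fail if the limit does not exist.
> 6. Return the function $\mathcal E(L,S)=\operatorname{head}_\rho(\hat A-L-S)+f(S)$.

The choices in steps 4 and 5 depend only on $G$ and $AG$. They can be made measurably, since the conditions are semialgebraic. We claim no bound on the running time of Algorithm 2.

## 3 Analysis

Only Theorem 1 needs assumptions. They are the standard ones of deterministic robust PCA [CSPW11, HKZ11], in the form used by [CGJ16]. Write $A=L^*+S^*+N$, where $N$ is an arbitrary fixed matrix.

**Assumption 1 (Rank and incoherence).** $L^*$ has rank at most $r$. Its column space $U$ and row space $V$ satisfy $(P_U)_{ii},(P_V)_{ii}\le\theta=\mu^2r/n$ for all $i$, where $\mu\ge1$.

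**Assumption 2 (Sparsity).** $S^*\in\mathcal S_s$, and $s/n\le c/(\mu^2r)$ for a small enough constant $c$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 makes $O(r+s\log n)$ non-adaptive products. With probability at least $0.9$, it runs in time $\mathrm{poly}(n,T)$ and*
$$\|\hat L-L^*\|_F+\|\hat S-S^*\|_F\le C\big(\|N\|_F+2^{-T}\|A\|_F\big).$$

The next result holds for every matrix and needs sparsity only along rows.

**Theorem 2.** *Let $A\in\mathbb R^{n\times n}$ and $\epsilon\in(0,1)$. Algorithm 2 makes $O((r+s\log n)/\epsilon^5)$ non-adaptive products. With probability at least $0.9$, for all $L$ of rank at most $r$ and all $S\in\mathcal R_s$,*
$$(1-\epsilon)\|A-L-S\|_F^2\le\mathcal E(L,S)\le(1+\epsilon)\|A-L-S\|_F^2 .$$

There is no additive error. The matrices $L$ and $S$ may be arbitrarily large and may nearly cancel.

**Theorem 3.** *Let $\gamma\ge1$. Suppose an adaptive randomized algorithm makes $q$ products and, for every $A$, outputs with probability at least $2/3$ a matrix $B$ satisfying the inequality in (1). Then, even if $B$ need not lie in $\mathcal F_{r,s}$,*
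$$q\ge c\Big(r+\frac{s\log(n/s)}{\log(2\gamma)}\Big).$$

The hard inputs satisfy Assumption 1 with $\mu^2=2$, so incoherence does not lower the number of products.

**Corollary 1 (Complexity of LSA).** *For fixed $\gamma>1$ and $s\le n^{0.99}$, the query complexity of LSA is $\Theta(r+s\log n)$, with or without adaptivity.*

*Proof.* The lower bound is Theorem 3. For the upper bound, consider the infimum of $\mathcal E$ over admissible pairs. If it is positive, choose a pair within a factor $1+\epsilon$ of it. Its squared error is at most $(1+\epsilon)^2/(1-\epsilon)$ times the optimum. If the infimum is zero, choose a zero of $\mathcal E$ when one exists, and otherwise a pair of arbitrarily small value. ∎

The same argument applies to any subfamily of pairs, even one chosen after the products are made. Examples are positive semidefinite plus diagonal matrices and low-rank plus banded matrices.

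**Table 1: Products needed for a constant approximation factor.**

| Family | Source | Products | Conditions | Polynomial time |
|---|---|---|---|---|
| Rank $r$ | [CW09, HMT11] | $O(r)$ | none | yes |
| Sparse | [ACK+26] | $\Theta(s)$ | known pattern | yes |
| Sum | via [AAC+25] | $\tilde O(\sqrt{n(r+s)})$ | bounded parts, additive error | no |
| Sum | Theorem 1 | $O(r+s\log n)$ | Assumptions 1, 2; additive $C2^{-T}\lVert A\rVert_F$ | yes |
| Sum | Theorem 2 | $O(r+s\log n)$ | none | no |
| Sum | Theorem 3 | $\Omega(r+s\log(n/s))$ | lower bound | n/a |

**Result for Robust PCA.** The products are non-adaptive and linear in $A$. Algorithm 1 therefore recovers both parts after one pass over additive entry updates, storing $O(n(r+s\log n))$ numbers during the pass. The method of [CGJ16] uses a second pass for the sparse part.

### 3.1 Proof Outline for Theorems 1 and 2

Let $\Delta=S^*-S^{(t)}$. The matrix thresholded by Algorithm 1 equals
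$$S^*+\underbrace{\Delta(GG^\top-I)}_{E_1}+\Big(\underbrace{(I-P)L^*G}_{E_2}-\underbrace{P\Delta G}_{E_3}+(I-P)NG\Big)G^\top .\tag{2}$$
The term $E_1$ is the usual error of compressed sensing. The optimality of $P$ reduces $E_2$ to terms of the same kind as $E_1$ and $E_3$.

The main difficulty is $E_3$. The matrix $\Delta G$ is dense and has rank at most $k$, and both $P$ and $\Delta$ depend on $G$. The following lemma handles it.

**Lemma 1.** *Let $\eta\in(0,1/2)$, $k\ge C(r+s\log n)/\eta^6$ and $s\theta\le\eta^6/72$. With probability at least $1-3/n$,*
$$\|P^{1/2}\Delta G\|_F\le5\eta\|\Delta\|_F\qquad\text{for all }P\in\mathcal P,\ \Delta\in\mathcal S_{2s}.$$

Lemma 1 and Theorem 2 rest on one fact about $G$ (Lemma 3). Embedding every span of $m$ vectors that are $s$-sparse requires $k\ge\min(ms,n)$. However, $k\gtrsim m+s\log n$ already embeds every such span apart from a small fraction of its directions.

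For Theorem 2, we show that the tail of $A-S$ is witnessed by $O(r/\epsilon^3)$ of its rows. On their span $G$ distorts at most $r$ directions. Shifting the index of the tail by $O(r)$ then costs only an $O(\epsilon)$ fraction of the squared error.

**Conclusion.** For constant $\gamma$ and $s\le n^{0.99}$, the query complexity of LSA is $\Theta(r+s\log n)$, and incoherent instances can be solved efficiently at that cost. We have not optimized the dependence on $\epsilon$ or run experiments. Efficient decoding at this cost without incoherence remains open. Remark 1 in Section 4.5 relates it to matrix rigidity.

## 4 Appendix

Section 4.1 collects the shared tools. Sections 4.2 and 4.3 analyze the two algorithms, Section 4.4 proves Lemma 1, and Section 4.5 proves the lower bound.

### 4.1 Common Lemmas

We use six published results.

**(F1)** [DS01] Let $\Gamma$ be $m\times k$, with $m\le k$ and independent $N(0,1/k)$ entries. With probability at least $1-2e^{-ku^2/2}$, all its singular values are within $\sqrt{m/k}+u$ of $1$.

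**(F2)** (Gaussian isoperimetry [Led01].) If this $\Gamma$ lies in a closed set $\mathcal K$ with probability at least $1/2$, then its Frobenius distance from $\mathcal K$ exceeds $u$ with probability at most $e^{-ku^2/2}$.

**(F3)** [War68, PR93] Any $p$ real polynomials of degree at most $d$ in $v$ variables take at most $(Cdp)^v$ sign patterns in $\{-,0,+\}^p$.

**(F4)** [CNW16] Let $\|F\|_2\le1$, $\|F\|_F^2\le d$ with $d\ge1$, and $\beta\in(0,1)$. There is a diagonal $D$ with at most $Cd/\beta^2$ nonzeros such that $\|F^\top D^2F-F^\top F\|_2\le\beta$.

**(F5)** [HMT11, §10] Let $a\ge2$, and let $\Gamma$ denote a standard Gaussian matrix.

- If $\Gamma$ is $n\times2a$ with $2a\le n$, and $F=(I-P_{\operatorname{range}(X\Gamma)})X$, then $\mathbb E\|F\|_F\le C\sqrt{\operatorname{tail}_a(X)}$ and $\mathbb E\|F\|_2\le C\big(\sigma_{a+1}(X)+\sqrt{\operatorname{tail}_a(X)/a}\big)$.
- If $\Gamma$ is $2a\times a$, then $\mathbb E\|\Gamma^\dagger\|_F\le C$ and $\mathbb E\|\Gamma^\dagger\|_2\le C/\sqrt a$.
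- For fixed $M,M'$, we have $\mathbb E\|M\Gamma M'\|_F\le\|M\|_F\|M'\|_F$ and $\mathbb E\|M\Gamma M'\|_2\le\|M\|_2\|M'\|_F+\|M\|_F\|M'\|_2$.

**(F6)** [MSS15] The nonzero entries of any $0/1$ matrix in $\mathcal S_s$ can be given signs so that the resulting matrix has operator norm at most $2\sqrt s$.

The first lemma is the usual restricted isometry bound, with a fixed subspace added.

**Lemma 2.** *Let $V$ be a fixed subspace of dimension at most $r$, let $\eta\in(0,1/2)$, and let $k\ge C(r+s\log n)/\eta^2$. With probability at least $1-1/n$,*
$$|x^\top(GG^\top-I)y|\le\eta\|x\|\|y\|$$
*whenever each of $x,y$ is the sum of a vector in $V$ and a $2s$-sparse vector. In particular, $\|x\|/2\le\|G^\top x\|\le2\|x\|$ for such $x$.*

*Proof.* Both vectors lie in the sum of $V$ and a coordinate subspace of dimension $\min(4s,n)$. There are at most $n^{4s}$ such sums. For an orthonormal basis $Z$ of one of them, (F1) with $u=\eta/6$ places the singular values of $Z^\top G$ in $1\pm\eta/3$, except with probability $2e^{-k\eta^2/72}$. A union bound finishes the proof. ∎

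Call a subspace an *$(M,\ell)$-subspace* if it has a basis in which each vector differs from some row of $M$ in at most $\ell$ coordinates. Such a basis can be arbitrarily ill-conditioned, so we cannot discretize its entries. We instead cover the projectors by counting sign patterns, a standard device for semialgebraic sets (see [YC04]).

**Lemma 3.** *Fix $M\in\mathbb R^{n\times n}$ and $1\le\ell\le n$. With probability at least $1-2/n$, we have $\|G\|_2\le n$ and the following holds. For every $(M,\ell)$-subspace of dimension $1\le m\le k$, with orthonormal basis $Z\in\mathbb R^{n\times m}$, we can write $Z^\top G=M_1+M_2$, where*
$$|\sigma_i(M_1)-1|\le3\sqrt{m/k}\quad(i\le m),\qquad\|M_2\|_F^2\le\frac{Cm\ell\log n}{k}.$$

*Proof.* Fix $m$. There are at most $n^{m(\ell+1)}$ ways to choose the $m$ rows of $M$ and the $\ell$ modified coordinates of each. Given these choices, the basis forms the rows of a matrix $Y(x)$ that is affine in $x\in\mathbb R^{m\ell}$. The projector onto its row space is
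$$\frac{Y^\top\operatorname{adj}(YY^\top)Y}{\det(YY^\top)}.$$
Its entries lie in $[-1,1]$ and have the form $p_{ab}(x)/p_0(x)$, where $p_0(x)>0$ and all degrees are at most $2n$.

Apply (F3) to the polynomials $p_{ab}-in^{-4}p_0$, for $a,b\in[n]$ and integers $|i|\le n^4$. Two admissible values of $x$ with the same sign pattern give projectors that agree entrywise up to $n^{-4}$. Choose one representative per pattern. This yields a deterministic family of at most $n^{C_1m\ell}$ subspaces of dimension $m$, whose projectors approximate every relevant projector within $n^{-3}$ in Frobenius norm.

Let $\mathcal K$ be the set of $m\times k$ matrices with all singular values within $3\sqrt{m/k}$ of $1$. Let $Z'$ be an orthonormal basis of a representative. By (F1), $Z'^\top G\in\mathcal K$ with probability at least $1-2e^{-2m}>1/2$. By (F2),
$$\operatorname{dist}_F(Z'^\top G,\mathcal K)^2\le2(C_1+2)\,m\ell\log n/k$$
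except with probability $n^{-(C_1+2)m\ell}$. These probabilities sum to at most $1/n$ over all representatives and all $m$. Also, $\|G\|_F\le n$ except with probability $1/n$, because $\mathbb E\|G\|_F^2=n$.

Now take any $Z$ as in the statement, with representative $Z'$. Let $\phi_i$ be their principal angles. Rotating the basis $Z'$ does not change the distance above, and after a suitable rotation,
$$\|Z-Z'\|_F^2=2\sum_i(1-\cos\phi_i)\le2\sum_i\sin^2\phi_i=\|ZZ^\top-Z'Z'^\top\|_F^2 .$$
Hence $\|(Z-Z')^\top G\|_F\le n^{-2}\le k^{-1/2}$, and this term can be absorbed into $M_2$. ∎

The next lemma is a simultaneous version of the projection-cost preserving sketches of [CEM+15].

**Lemma 4.** *Let $X_1,X_2,X_3$ have $n$ rows, let $1\le j_1,j_2,j_3\le J$, and let $\eta\in(0,1)$. There is a diagonal $D$ with at most $CJ/\eta^2$ nonzeros such that*
$$|\operatorname{tail}_{j_a}(DX_a)-\operatorname{tail}_{j_a}(X_a)|\le\eta\operatorname{tail}_{j_a}(X_a),\qquad a=1,2,3.$$

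*Proof.* A pair $(X,j)$ with zero tail satisfies the claim for every $D$. For each other pair, put $\tau=\operatorname{tail}_j(X)$ and $K=X^\top X+(\tau/j)I$, and let $\Pi_0$ project onto the top $j$ right singular vectors of $X$. Form two blocks:

- the matrix $XK^{-1/2}$, which has operator norm at most $1$ and squared Frobenius norm at most $2j$;
- the unit column with entries $\|e_i^\top X(I-\Pi_0)\|/\sqrt\tau$.

Place all the blocks side by side, divide by $\sqrt6$, and apply (F4) with accuracy $\eta/30$. With $\beta=\eta/5$, the diagonal blocks give, for each pair,
$$-\beta K\preceq X^\top(D^2-I)X\preceq\beta K,\qquad\big|\|DX(I-\Pi_0)\|_F^2-\tau\big|\le\beta\tau .$$
In particular, $\big|\|DX\Pi'\|_F^2-\|X\Pi'\|_F^2\big|\le\beta(\|X\Pi'\|_F^2+\tau)$ for every projector $\Pi'$ of rank at most $j$.

Let $\Pi_1$ be any projector of rank at most $j$, and let $\Pi$ project onto the sum of the ranges of $\Pi_0$ and $\Pi_1$. Then
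$$I-\Pi_1=(I-\Pi_0)-(\Pi-\Pi_0)+(\Pi-\Pi_1),$$
and the last two projectors have rank at most $j$. Put $w=\|X(I-\Pi_1)\|_F^2\ge\tau$. It follows that
$$\big|\|DX(I-\Pi_1)\|_F^2-w\big|\le\beta\tau+2\beta\tau+\beta(w+\tau)\le\eta w .$$
Minimizing over $\Pi_1$ proves the claim. ∎

We also record a known consequence of (F5).

**Lemma 5.** *For a fixed $X$, the matrix $\hat X=\mathrm{LowRank}_j(X)$ satisfies*
$$\mathbb E\|X-\hat X\|_F\le C\sqrt{\operatorname{tail}_j(X)},\qquad\mathbb E\|X-\hat X\|_2\le C\sqrt{\operatorname{tail}_j(X)/j}.$$

*Proof.* We may assume $4j\le n$. Let $F=(I-QQ^\top)X$. Since $\sigma_{2j+1}(X)^2\le\operatorname{tail}_j(X)/j$, the first part of (F5) with $a=2j$ gives both bounds for $F$.

Next, $X-\hat X=F-Q(\Psi^\top Q)^\dagger\Psi^\top F$. Given $\Phi$, the matrices $\Psi^\top Q$ and $\Psi^\top F$ are independent, because $Q^\top F=0$. By the other two parts of (F5), the second term has conditional expected Frobenius norm at most $C\|F\|_F$. Its conditional expected operator norm is at most $C(\|F\|_F/\sqrt j+\|F\|_2)$. ∎

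### 4.2 Algorithm PT-MV

**Proof of Theorem 1.** Fix $\eta=1/148$, and take $c=\eta^6/72$ in Assumption 2. With probability at least $0.98-4/n$, the conclusions of Lemmas 1 and 2 hold, together with
$$\|G\|_2\le n,\qquad\|NG\|_F\le10\|N\|_F,\qquad\|AG\|_F\le10\|A\|_F .$$
The first of these is part of the event used to prove Lemma 1. The other two follow from Markov's inequality. Iterating Lemma 6 below gives
$$\|\hat S-S^*\|_F\le2^{-T}\|S^*\|_F+32\|NG\|_F+8\xi .$$

For an $\ell$-sparse vector $z$, bounding a principal submatrix of $P_U$ or $P_V$ by its trace gives
$$\|P_Uz\|^2,\ \|P_Vz\|^2\le\ell\theta\|z\|^2 .\tag{3}$$
Applying (3) to the columns of $S^*$, we get
$$\|S^*\|_F\le2\|(I-P_U)S^*\|_F=2\|(I-P_U)(A-N)\|_F\le2\|A\|_F+2\|N\|_F .$$
This proves the bound for $\hat S$.

The matrix $X=A-\hat S$ is independent of $\Phi$ and $\Psi$, and
$$\sqrt{\operatorname{tail}_r(X)}\le\|X-L^*\|_F\le\|\hat S-S^*\|_F+\|N\|_F .$$
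By Lemma 5 and Markov's inequality, $\|\hat X-L^*\|_F\le C\|X-L^*\|_F$ with probability at least $0.97$. Finally, $\|\hat L-L^*\|_F\le2\|\hat X-L^*\|_F$, because $\hat L$ is a nearest matrix of rank at most $r$ to $\hat X$. The running time was bounded in Section 2. ∎

**Lemma 6.** *Suppose Assumptions 1 and 2 and the conclusions of Lemmas 1 and 2 hold, with $\eta=1/148$. Then, for every $t$,*
$$\|S^{(t+1)}-S^*\|_F\le\tfrac12\|S^{(t)}-S^*\|_F+16\|NG\|_F+4\xi .$$

*Proof.* Write $\Delta=S^*-S^{(t)}\in\mathcal S_{2s}$, $\delta=\|\Delta\|_F$, $\nu=\|NG\|_F$ and $E=(\Delta+N)G$. Thus $Y=L^*G+E$.

*The low-rank step.* Let $\Pi$ project $\mathbb R^k$ onto $G^\top V$, so that $L^*G=L^*G\Pi$. A unit vector in that space is $G^\top v$, with $v\in V$ and $\|v\|\le2$. For $2s$-sparse $z$, Lemma 2 and (3) give
$$|z^\top GG^\top v|\le2(\sqrt{2s\theta}+\eta)\|z\|\le4\eta\|z\| .$$
Summing over the rows of $\Delta$ gives the first bound below, and Lemma 1 gives the second:
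$$\|E\Pi\|_F\le4\eta\delta+\nu,\qquad\|P^{1/2}E\|_F\le5\eta\delta+\nu .$$

Since $P_U\in\mathcal P$, the choice of $P$ implies
$$\|(I-P)^{1/2}Y\|_F^2\le\|(I-P_U)Y\|_F^2+\xi^2\le\|E\|_F^2+\xi^2 .$$
Put $a=\|(I-P)^{1/2}L^*G\|_F$. The left side equals
$$a^2+2\langle(I-P)L^*G,E\Pi\rangle+\|E\|_F^2-\|P^{1/2}E\|_F^2 .$$
Therefore $a^2\le2a\|E\Pi\|_F+\|P^{1/2}E\|_F^2+\xi^2$, and so
$$a\le2\|E\Pi\|_F+\|P^{1/2}E\|_F+\xi\le13\eta\delta+3\nu+\xi .$$

*The sparse step.* Let $Z$ be the matrix in (2), and write $Z-S^*=\Delta(GG^\top-I)+MG^\top$. Then
$$\|M\|_F\le a+5\eta\delta+\nu\le18\eta\delta+4\nu+\xi .$$
Let $\Omega$ be the union of the supports of $S^{(t+1)}$ and $S^*$. It has at most $2s$ entries per row. Applying Lemma 2 row by row gives
$$\|(Z-S^*)_\Omega\|_F\le\eta\delta+2\|M\|_F\le37\eta\delta+8\nu+2\xi .$$

The matrix $S^{(t+1)}$ is at least as close to $Z$ as $S^*$ is, and both vanish outside $\Omega$. Hence $\|(Z-S^{(t+1)})_\Omega\|_F\le\|(Z-S^*)_\Omega\|_F$. The triangle inequality now gives $\|S^{(t+1)}-S^*\|_F\le74\eta\delta+16\nu+4\xi$. ∎

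### 4.3 Algorithm Split-MV

We repeatedly use the fact that $\operatorname{tail}_{i+r}(X+L)\le\operatorname{tail}_i(X)$ when $\operatorname{rank}L\le r$.

**Proof of Theorem 2.** We may assume $k<n$ and $\eta\le1/100$. Condition on a $G$ for which Lemma 7 below holds. Let $\mathrm{OPT}$ be the infimum of $\|A-L-S\|_F$ over $\operatorname{rank}L\le r$ and $S\in\mathcal R_s$. For any such pair, write $R=A-L-S$.

*The tail.* Lemma 7 implies
$$(1-7\eta)\operatorname{tail}_{\rho+2r}(R)\le f(S)\le(1+7\eta)\operatorname{tail}_{\rho-2r}(R).\tag{4}$$
The two tails differ by $4r$ terms, each at most $\|R\|_F^2/(\rho-2r)\le\eta\|R\|_F^2/r$. Thus
$$|f(S)-\operatorname{tail}_\rho(R)|\le11\eta\|R\|_F^2 .\tag{5}$$

*The matrix $\hat A$.* By (4), $f_*\le2\,\mathrm{OPT}^2$. Suppose first that $f_*>0$. Since $j\ge\rho+r$, Lemma 7 gives
$$\operatorname{tail}_j(A-S_0)\le2f(S_0)\le8\,\mathrm{OPT}^2 .$$
The matrix $S_0$ is independent of $\Phi$ and $\Psi$. By Lemma 5 and Markov's inequality, with probability at least $0.95$,
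$$\sqrt\rho\,\|A-\hat A\|_2\le C\eta\,\mathrm{OPT}.\tag{6}$$
If $f_*=0$, the same lemmas bound the expected Frobenius error of the $m$-th approximation by $C2^{-m}$. These bounds are summable, so the approximations converge to $A$ almost surely, and (6) holds again.

*The head.* The function $\sqrt{\operatorname{head}_\rho(\cdot)}$ is a norm, and it is at most $\sqrt\rho\,\|\cdot\|_2$. By (6) and $\mathrm{OPT}\le\|R\|_F$,
$$\Big|\sqrt{\operatorname{head}_\rho(\hat A-L-S)}-\sqrt{\operatorname{head}_\rho(R)}\Big|\le C\eta\|R\|_F .$$
So the two heads differ by at most $C\eta\|R\|_F^2$. Adding (5) gives $|\mathcal E(L,S)-\|R\|_F^2|\le C\eta\|R\|_F^2$ for all pairs at once. This is the claim when $\eta=c\epsilon$ with $c$ small enough. The number of products is $k+12j=O((r+s\log n)/\epsilon^5)$. ∎

**Lemma 7.** *With the parameters of Algorithm 2 and $\eta\le1/100$, the following holds with probability at least $1-2/n$. For every $S\in\mathcal R_s$, the matrix $X=A-S$ satisfies*
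$$(1-7\eta)\operatorname{tail}_{\rho+r}(X)\le\operatorname{tail}_\rho(XG)\le(1+7\eta)\operatorname{tail}_{\rho-r}(X).$$

*Proof.* Assume the conclusion of Lemma 3 for $(M,\ell)=(A,s)$. The rest of the argument is deterministic. Apply Lemma 4 to the pairs $(X,\rho+r)$, $(X,\rho-r)$ and $(XG,\rho)$, and let $Y=DX$. If $Y=0$, all three tails vanish and we are done.

Otherwise, the row space of $Y$ is an $(A,s)$-subspace of dimension $m\le Cr/\eta^3$. Let $Z$ be an orthonormal basis for it. By the choice of $k$, Lemma 3 gives $Z^\top G=M_1+M_2$, where the singular values of $M_1$ lie in $1\pm\eta$ and $\|M_2\|_F^2\le\eta^2r$.

In particular $\sigma_{r+1}(M_2)\le\eta$. So $Z^\top G=M_3+M_4$, where $\operatorname{rank}M_4\le r$ and all $m$ singular values of $M_3$ lie in $1\pm2\eta$.

Now $YG=YZM_3+YZM_4$. Each singular value of $YZM_3$ is within a factor $1\pm2\eta$ of the corresponding singular value of $Y$, and $YZM_4$ has rank at most $r$. Hence
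$$(1-2\eta)^2\operatorname{tail}_{\rho+r}(Y)\le\operatorname{tail}_\rho(YG)\le(1+2\eta)^2\operatorname{tail}_{\rho-r}(Y).$$
The three estimates of Lemma 4 transfer this from $Y$ to $X$, with total factors in $1\pm7\eta$. ∎

### 4.4 Proof of Lemma 1

Assume the conclusion of Lemma 2 with $V=\{0\}$, and that of Lemma 3 with $(M,\ell)=(0,2s)$. Both hold with probability at least $1-3/n$.

We first show that, for any low-dimensional $W$, the correlation of $GP_W$ with sparse vectors is carried by a matrix of small Frobenius norm. The proof is an energy decrement in the style of [FK99].

**Lemma 8.** *For every subspace $W\subseteq\mathbb R^k$ of dimension $d\le r/\eta^4$, there is $H\in\mathbb R^{n\times k}$ with $\|H\|_F^2\le36d$ such that $\|z^\top(GP_W-H)\|\le\eta$ for all $2s$-sparse unit vectors $z$.*

*Proof.* The case $d=0$ is trivial. Start from $F_0=GP_W$. While some $2s$-sparse unit vector $z$ has $\|z^\top F_p\|>\eta$, set $F_{p+1}=(I-zz^\top)F_p$.

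After $p\ge1$ steps, let $Z$ be an orthonormal basis of the span of the vectors used. Each step lowers the squared Frobenius norm by more than $\eta^2$, and leaves the component orthogonal to $Z$ unchanged. Thus
$$p\eta^2\le\|Z^\top F_0\|_F^2-\|Z^\top F_p\|_F^2 .\tag{7}$$

Let $p_0=\lceil10d/\eta^2\rceil$. The assumption on $k$ ensures $p_0\le k/9$. For $p\le p_0$, Lemma 3 then gives $Z^\top G=M_1+M_2$ with
$$\|M_1\|_2\le2,\qquad\|M_2\|_F^2\le Cp_0s\log n/k\le d .$$
Consequently $\|Z^\top F_0\|_F\le2\sqrt d+\sqrt d$. By (7), $p\le9d/\eta^2<p_0$, so the process stops before step $p_0$.

At termination, put $H=F_0-F_p$. If $p=0$ then $H=0$. Otherwise $H=ZZ^\top(F_0-F_p)$, and (7) gives $\|H\|_F\le2\|Z^\top F_0\|_F\le6\sqrt d$. ∎

**Proof of Lemma 1.** Choose $Y\in\mathbb R^{n\times k}$ with $\|Y\|_F=1$ and $\|P^{1/2}\Delta G\|_F=\langle Y,P^{1/2}\Delta G\rangle$. Put $y_i=Y^\top P^{1/2}e_i$, so that $\sum_i\|y_i\|^2\le1$.

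Let $z_i$ be the $i$-th row of $\Delta$ scaled to unit length. Zero rows are omitted from all sums below. By Cauchy–Schwarz,
$$\|P^{1/2}\Delta G\|_F^2\le\|\Delta\|_F^2\sum_i(z_i^\top Gy_i)^2 .$$
By Lemma 2, $\|z_i^\top G\|\le2$. We divide the indices into three classes.

1. Indices with $\|y_i\|^2\le\eta^2P_{ii}/r$. They contribute at most $4\eta^2$ to the sum, since $\operatorname{tr}P\le r$.
2. Other indices with $|z_i^\top Gy_i|\le4\eta\|y_i\|$. They contribute at most $16\eta^2$.
3. The remaining indices, which we call *bad*.

For $a>0$, let $W_a$ be spanned by the right singular vectors of $Y$ whose squared singular value exceeds $a$, and let $d(a)=\dim W_a$. Then
$$d(a)\le1/a,\qquad\int_0^\infty d(a)\,da=1,\qquad\|(I-P_{W_a})y_i\|^2\le aP_{ii}.$$

Fix $\alpha>0$ and set $a=\eta^2\max(\alpha/\theta,\ \eta^2/r)$. Then $d(a)\le r/\eta^4$, so Lemma 8 supplies a matrix $H$ for $W_a$.

Consider a bad index $i$ with $\|y_i\|^2>\alpha$. Since $P_{ii}\le\theta$ and $i$ is not in the first class, we have $aP_{ii}\le\eta^2\|y_i\|^2$. Therefore
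$$|z_i^\top GP_{W_a}y_i|>4\eta\|y_i\|-2\eta\|y_i\| .$$
This gives $\|z_i^\top GP_{W_a}\|>2\eta$, and hence $\|z_i^\top H\|>\eta$.

On the other hand, each coordinate lies in the support of at most $2s$ of the $z_i$. So
$$\sum_i\|z_i^\top H\|^2\le\sum_i\sum_{l\in\operatorname{supp}z_i}\|e_l^\top H\|^2\le2s\|H\|_F^2\le72s\,d(a).$$
Since $d$ is non-increasing, at most $72s\,\eta^{-2}d(\eta^2\alpha/\theta)$ bad indices have $\|y_i\|^2>\alpha$. Integrating over $\alpha$ gives
$$\sum_{i\text{ bad}}\|y_i\|^2\le\frac{72s\theta}{\eta^4}\le\eta^2 .$$
The bad indices thus contribute at most $4\eta^2$. The whole sum is at most $24\eta^2\le(5\eta)^2$. ∎

### 4.5 Lower Bound

**Proof of Theorem 3.** We may assume that the right queries are orthonormal, and likewise the left queries. Let $\Pi_{\rm l}$ and $\Pi_{\rm r}$ project onto the orthogonal complements of the left and right queries made so far.

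Suppose the input is $S+\tau\Gamma$, with $\Gamma$ standard Gaussian. Given $S$, the algorithm's coins and the transcript, $\Pi_{\rm l}\Gamma\Pi_{\rm r}$ is still standard Gaussian on the corresponding block. This follows by induction on the queries, since each answer reveals one row or column of that block in a basis determined by the past.

*The bounds $q\ge r$ and $q\ge s$.* Let $U_0\in\mathbb R^{n\times r}$ have as columns the normalized indicators of disjoint sets of size $\lfloor n/r\rfloor$. Let $A=U_0\Gamma U_0^\top$, with $\Gamma$ of size $r\times r$. The optimum is zero, so the algorithm must output $A$ exactly. Each product with $A$ can be simulated by one product with $\Gamma$. Fewer than $r$ products leave a nonempty Gaussian block, so success has probability zero. Hence $q\ge r$.

An $s\times s$ Gaussian block padded with zeros gives $q\ge s$ in the same way. It remains to prove $q\ge cs\log b/\log(2\gamma)$ when $b=\lfloor n/s\rfloor\ge1000$.

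*A packing.* Consider the $0/1$ patterns made of an $s\times s$ array of $b\times b$ permutation matrices, padded with zeros. Each lies in $\mathcal S_s$ and has $m=s^2b\ge sn/2$ ones. There are at least $(b/e)^m$ patterns. At most $2^mb^{m/2}$ of them share at least half their ones with a given pattern.

A greedy choice therefore gives a family $\mathcal C$ in which any two patterns differ in more than $m$ positions, and
$$\log|\mathcal C|\ge m\log\frac{\sqrt b}{2e}\ge\frac{sn\log b}{8}.$$
Sign each pattern using (F6). The members of $\mathcal C$ then have operator norm at most $2\sqrt s$, and their pairwise Frobenius distances exceed $\sqrt{sn/2}$.

*Decoding.* Let $S$ be uniform in $\mathcal C$, and let $A=S+\tau\Gamma$ with $\tau=\sqrt{s/n}/(12\gamma)$. With probability at least $1/2$, the algorithm succeeds and $\|\Gamma\|_F\le2n$. In that case
$$\|B-S\|_F\le(\gamma+1)\,2\tau n\le\frac{\sqrt{sn}}3<\frac12\sqrt{sn/2},$$
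so $B$ determines $S$. By Fano's inequality, the mutual information between $S$ and the transcript, given the coins, is at least $\frac12\log|\mathcal C|-\log2\ge c\,sn\log b$.

*Information per product.* We use a Gaussian channel bound, as in [PW11]. The new part of the answer to a right query $x$ is $\Pi_{\rm l}Sx+\tau\Pi_{\rm l}\Gamma x$. Given the past, this is a Gaussian channel of some dimension $n'\le n$ with noise variance $\tau^2$.

However $x$ was chosen, the signal has energy at most $\|S\|_2^2\le4s$. The answer therefore carries at most
$$\frac{n'}2\log\Big(1+\frac{4s}{n'\tau^2}\Big)\le\frac n2\log(1+576\gamma^2)$$
nats about $S$. The same holds for left queries. By the chain rule, $qn\log(1+576\gamma^2)\ge c\,sn\log b$, which is the required bound. ∎

**Remark 1 (Efficient decoding and rigidity).** Suppose a polynomial-time algorithm used $O(r+s\log n)$ products to recover every $A\in\mathcal F_{r,s}$ within error $\|A\|_F/2$, with probability at least $2/3$. For $r=\lfloor cn\rfloor$ and $s=\lfloor cn/\log n\rfloor$, it would make at most $n/10$ products.

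On a Gaussian input, the unexplored block then forces error at least $(0.9-o(1))\|A\|_F$ with high probability. Running the algorithm and checking its error would give an efficient randomized test that accepts every member of $\mathcal F_{r,s}$ and rejects most Gaussian matrices. We know of no such test for rigidity [Val77] in this range of parameters. This is evidence of difficulty and not a hardness proof.
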